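# Beacon-referenced Cyclic Pursuit Can Sustain Exponentially Many Stable Formations

Claude

*Autonomous unpublished manuscript*

## Abstract

The circling equilibria of beacon-referenced cyclic pursuit lie on the branches of a binary tree. This paper asks which branches can be stable, and how many can be stable at once. Stability here means local exponential stability. The $n$ agents share their speed, gains and beacon angle, but may have different pursuit angles. For odd $n$, a branch carries a stable equilibrium for some parameters if and only if the smaller of the two classes into which it divides the agents has even size. For $n\ge5$, the largest number of stable equilibria under one choice of parameters lies between $2^{n-8}/\sqrt n$ and $2^n\sqrt n$. The constructions use a dominant beacon term and closely spaced agents.

## 1. Introduction

Galloway and Dey [1] combined the constant bearing (CB) pursuit law of [2] with attention to a fixed beacon, and showed that cyclic pursuit under this law admits circling equilibria about the beacon. At equilibrium, each agent's bearing error takes one of two values, $\alpha^*$ or $\pi-\alpha^*$. The candidate equilibria therefore form a binary tree with $2^{n-1}$ branches. Stability was characterized for two agents in [1], and Routh-type conditions for $n$ identical agents were derived in [3]. Both analyses concern the leftmost branch, on which all the errors agree. We know of no stability result for the other branches.

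Related systems suggest that those branches should matter little, because on each of them some agent has a bearing feedback of the wrong sign. In linear cyclic pursuit, stability allows at most one negative gain [4]. A ring of Kuramoto oscillators has the same binary alternative on each link, yet it has at most $2\lfloor n/4\rfloor+1$ stable locked states, for unidirectional [5] as well as bidirectional [6] coupling. (Exponentially many can be obtained by joining many rings [7].) For another cyclic pursuit law, with no beacon and a particular gain, every circular formation whose spatial order differs from the pursuit order is unstable [8].

In this work we show that beacon-referenced pursuit behaves differently. Let $k$ be the number of agents whose feedback has the wrong sign. We prove that local exponential stability requires
$$(-1)^k(n-2k)>0 .$$
Thus one such agent is never tolerated. However, any even number $k<n/2$ is tolerated for suitable parameters, and so is a majority with $k\ge7$ odd and $n=2k-1$ (Theorem 5.2). This decides every branch when $n$ is odd. For even $n$, the branches with two unequal classes of odd size remain open. We then show that the maximum number of coexisting stable formations is $2^{n+O(\log n)}$ (Theorem 6.1). The parameters that we construct fill open sets, in a regime with a dominant beacon term and closely spaced agents.

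These results bear on station keeping, where one hopes that the parameters select the formation. They can fail to do so even when the radius and the direction of circling are known. In our construction a group of identically programmed agents holds any pattern of short and long gaps with a prescribed number of each, so the collective acts as a memory of nearly one bit per agent.

## 2. Modeling the interaction

### 2.1 Agents and feedback law

We use the model of [1] under its assumptions (A1)–(A3): unit speeds, a common gain $\mu>0$, and a common beacon angle $\alpha_0$. We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. There are $n\ge2$ agents, indexed modulo $n$. Agent $i$ has position $r_i=\rho_{ib}e^{j\phi_i}$ and heading $h_i$, with
$$\dot r_i=e^{jh_i},\qquad \dot h_i=u_i .$$
Let $\vartheta_i=\arg(r_{i+1}-r_i)$. The bearings from agent $i$ to its target and to the beacon are
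$$\kappa_i=\vartheta_i-h_i,\qquad \kappa_{ib}=\phi_i+\pi-h_i ,$$
so that
$$\dot\rho_{ib}=-\cos\kappa_{ib},\qquad \dot\phi_i=\frac{\sin\kappa_{ib}}{\rho_{ib}} . \tag{1}$$
For a weight $\lambda\in(0,1)$, put $\ell=1-\lambda$. The steering law with CB angles $\alpha_1,\dots,\alpha_n$ is
$$u_i=\lambda\mu\sin(\kappa_{ib}-\alpha_0)+\ell\mu\sin(\kappa_i-\alpha_i)+\ell\,\dot\vartheta_i . \tag{2}$$
The line-of-sight rate $\dot\vartheta_i$ depends only on positions and headings.

### 2.2 Shape space and stability

The closed loop is smooth wherever $r_i\neq0$ and $r_i\ne r_{i+1}$ for all $i$, and it commutes with rotations about the beacon. The quotient by these rotations is the *shape space*, of dimension $3n-1$.

Throughout, an equilibrium of the shape dynamics is called *stable* if it is locally exponentially stable. Equivalently, the characteristic polynomial of its Jacobian is *Hurwitz*: it has no root in the closed right half-plane. Our coordinates are unconstrained, so the extra imaginary eigenvalues discussed in [1], [3] do not appear.

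## 3. Relative equilibria

We recall the description of equilibria from [1], [3]. At a shape equilibrium the collective rotates rigidly about the beacon. Equal speeds force a common radius $\rho$, and $\kappa_{ib}=\omega\pi/2$, where $\omega=1$ for counter-clockwise motion and $\omega=-1$ for clockwise motion. The tangent–chord relation gives $\phi_{i+1}-\phi_i=2\kappa_i$ modulo $2\pi$, together with
$$\omega\sin\kappa_i>0,\qquad \sum_{i=1}^n\kappa_i\in\pi\mathbb Z . \tag{3}$$
Substituting $u_i=\dot\vartheta_i=\omega/\rho$ into (2) yields
$$\frac{\lambda}{\rho}=\lambda\mu\cos\alpha_0+\omega\ell\mu\sin(\kappa_i-\alpha_i),\qquad i=1,\dots,n. \tag{4}$$
Conversely, each solution $(\omega,\rho,\kappa_1,\dots,\kappa_n)$ of (3)–(4) with $\rho>0$ defines exactly one shape equilibrium.

By (4), there is a unique $\alpha^*\in[-\pi/2,\pi/2]$ with $\sin(\kappa_i-\alpha_i)=\sin\alpha^*$ for all $i$. Hence, modulo $2\pi$,
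$$\kappa_i-\alpha_i=\begin{cases}\alpha^*, & \sigma_i=+1,\\ \pi-\alpha^*, & \sigma_i=-1.\end{cases} \tag{5}$$
This defines the signs $\sigma_i$, with the convention that all are $+1$ if $\alpha^*=\pm\pi/2$. We call agent $i$ *reversed* if $\sigma_i=-1$, that is, if the slope $\cos(\kappa_i-\alpha_i)$ of its bearing feedback is negative. Let $k$ be the number of reversed agents, and put
$$\Delta=\sum_i\sigma_i=n-2k .$$
The second condition in (3) becomes
$$\Delta\,\alpha^*+\sum_{i=1}^n\alpha_i\in\pi\mathbb Z . \tag{6}$$

**Remark 3.1.** In [1], $\alpha^*$ is normalized to equal $\kappa_1-\alpha_1$. A *branch* of the tree in [1] therefore records which agents have the same sign as agent 1, but not which class is reversed. We identify a branch with this division into two classes, and write $m=\min(k,n-k)$ for the size of the smaller one. The leftmost branch has $m=0$.

## 4. Stability analysis for the $n$-agent system

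Reflecting the plane and negating $\alpha_0,\dots,\alpha_n$ changes $\omega$ while preserving stability and the signs $\sigma_i$. Rescaling length and time replaces $(\rho,\mu)$ by $(1,\mu\rho)$. We may therefore take $\omega=\rho=1$ in this section.

### 4.1 Linearization on an arbitrary branch

Define
$$a=\lambda\mu\sin\alpha_0,\qquad b=\ell\mu\cos\alpha^*\ge0,\qquad c_i=\cot\kappa_i .$$
Let $p_i=\delta\phi_i$ be the first-order deviation of $\phi_i$ from the circling motion. Linearizing (1) gives
$$\delta\rho_{ib}=-\dot p_i,\qquad \delta\kappa_{ib}=-\ddot p_i,\qquad \delta h_i=p_i+\ddot p_i .$$
Thus $(p_i,\dot p_i,\ddot p_i)$ are coordinates for the linearized state of agent $i$, and $\delta r_i=r_i(-\dot p_i+jp_i)$. Since $r_{i+1}=e^{2j\kappa_i}r_i$ at equilibrium,
$$\frac{r_{i+1}}{r_{i+1}-r_i}=\frac{1-jc_i}{2},\qquad \frac{r_i}{r_{i+1}-r_i}=\frac{-1-jc_i}{2}.$$
Writing $s$ for $d/dt$, we obtain
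$$\delta\vartheta_i=\operatorname{Im}\frac{\delta r_{i+1}-\delta r_i}{r_{i+1}-r_i}=p_i+\tfrac12(1+c_is)(p_{i+1}-p_i).$$
The linearization of (2) is
$$s\,\delta h_i=a\,\delta\kappa_{ib}+\sigma_ib\,(\delta\vartheta_i-\delta h_i)+\ell s\,\delta\vartheta_i .$$
After substitution, this reads $D_i(s)p_i=N_i(s)p_{i+1}$, where
$$\begin{aligned}N_i(s)&=(\sigma_ib+\ell s)(1+c_is),\\ D_i(s)&=N_i(s)+2s\big(s^2+(a+\sigma_ib)s+\lambda\big).\end{aligned} \tag{7}$$
Each $D_i$ has leading term $2s^3$, and each $N_i$ has degree at most two. The characteristic polynomial of this cyclic system is therefore $2^{-n}\chi(s)$, with
$$\chi(s)=\prod_{i=1}^nD_i(s)-\prod_{i=1}^nN_i(s). \tag{8}$$
Rotation about the beacon accounts for one root at $s=0$, and passing to the shape space removes it. This leads to the following proposition.

**Proposition 4.1.** *An equilibrium is stable if and only if $\chi(s)/s$ is Hurwitz. This condition is unchanged when the pairs $(\sigma_i,\kappa_i)$ are permuted. Every stable equilibrium satisfies $|\alpha^*|<\pi/2$ and*
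$$(-1)^k(n-2k)>0. \tag{9}$$

*Proof.* The first two statements follow from (7)–(8). The polynomial $\chi(s)/s$ has positive leading coefficient, so if it is Hurwitz its constant term is positive. That term is
$$\chi'(0)=2\lambda\sum_i\prod_{i'\ne i}(\sigma_{i'}b)=2\lambda\, b^{n-1}(-1)^k(n-2k).$$
Hence $b>0$ and (9) holds. ∎

**Remark 4.2.** On the leftmost branch, (8) recovers the nontrivial factors found in [1] for two agents and in [3] for identical agents. A difference of two products is the usual form for a directed ring; compare [4], [8].

**Remark 4.3.** A reversed agent has $D_i(0)=-b<0$, so $D_i$ has a root $s_0>0$. Such an agent is unstable if its target is held on the nominal orbit. It can be stabilized only by feedback that travels around the whole cycle.

If $k\ge2$ is even, stability also requires
$$0<\chi(s_0)=-(\ell s_0-b)^k(\ell s_0+b)^{n-k}\prod_i(1+c_is_0).$$
Thus some $c_i$ is negative, which means that some agent has its target behind it. This sign argument is of the kind used for parity interlacing in [9].

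### 4.2 Separation of time scales

We now reduce (8) to a polynomial of degree $n-1$. A *template* is a list of $n$ pairs $(\sigma_i,x_i)\in\{\pm1\}\times\mathbb R$ with $\Delta=\sum\sigma_i\neq0$. Its polynomial is
$$S(y)=\prod_{i=1}^n(y+x_i+2\sigma_i)-\prod_{i=1}^n(y+x_i), \tag{10}$$
which has leading term $2\Delta y^{n-1}$. The template is *admissible* if

- (T1) $S$ is Hurwitz;
- (T2) $2+\sigma_ix_i>0$ for every $i$;
- (T3) exactly two of the $x_i$ are zero.

We will use two elementary facts about polynomials.

- (F1) If polynomials of bounded degree converge coefficientwise to a nonzero polynomial, then each root of the limit is approached by as many roots as its multiplicity.
- (F2) Suppose a real polynomial has a simple root at $0$ and all other roots in the open left half-plane. Then a sufficiently close real polynomial of the same degree is Hurwitz, provided its constant and leading coefficients have positive product.

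The first is Rouché's theorem. In the second, the root near zero is real, and the sign condition makes it negative.

Given an admissible template, fix any $g>0$. For small $\tau>0$, set
$$\ell=\tau^3,\quad \mu=\frac g{\tau^3},\quad \beta=\tau^4,\quad \alpha^*=-\frac\pi2+\beta,\quad \alpha_0=\arccos\frac{\lambda+g\cos\beta}{\lambda\mu}, \tag{11}$$
where $\lambda=1-\ell$. Choose the bearings and CB angles as
$$\kappa_i=\begin{cases}g\beta/x_i, & x_i>0,\\[2pt] \pi+g\beta/x_i, & x_i<0,\\[2pt] \dfrac\pi2-\dfrac{g\beta}2\displaystyle\sum_{x_{i'}\ne0}\frac1{x_{i'}}, & x_i=0,\end{cases}\qquad\quad \alpha_i=\kappa_i+\frac\pi2-\sigma_i\beta . \tag{12}$$

**Proposition 4.4.** *For an admissible template, any fixed $g>0$ and all sufficiently small $\tau>0$, equations (11)–(12) define a stable counter-clockwise equilibrium of radius 1 with signs $\sigma_1,\dots,\sigma_n$.*

*Proof.* For small $\tau$, the angle $\alpha_0$ is well defined and every $\kappa_i$ lies in $(0,\pi)$. By (T3), the $\kappa_i$ sum to a multiple of $\pi$, so (3) holds. We have $\kappa_i-\alpha_i=-\pi/2+\sigma_i\beta$, which is (5). The choice of $\alpha_0$ then gives (4) with $\omega=\rho=1$.

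As $\tau\to0$, we have $a\sim g\tau^{-3}$ and $b=g\sin\beta\sim g\tau^4$. Therefore
$$a\to\infty,\qquad ab\to0,\qquad \frac{\ell}{ab}\to0,\qquad bc_i\to x_i .$$
We locate the roots of $\chi$ on the three scales $b\ll1/a\ll a$. All limits below are coefficientwise in $z$.

*Scale $s=bz$.* By (7),
$$\frac{N_i}b=(\sigma_i+\ell z)(1+bc_iz)\to\sigma_i(1+x_iz),\qquad \frac{D_i-N_i}b\to2z .$$
Hence $b^{-n}\chi(bz)\to(-1)^kz^nS(1/z)$. By (T1), this limit has $n-1$ roots in the open left half-plane, namely the reciprocals of the roots of $S$.

*Scale $s=z/a$.* Here
$$aN_i=\Big(\sigma_i+\frac{\ell z}{ab}\Big)(ab+bc_iz)\to\sigma_ix_iz,\qquad a(D_i-N_i)\to2z(z+1).$$
Since $\prod x_i=0$ by (T3),
$$a^n\chi(z/a)\to z^n\prod_i(2z+2+\sigma_ix_i).$$
By (T2), this limit has $n$ negative roots.

*Scale $s=az$.* Since $\ell c_i/a=bc_i\cdot\ell/(ab)\to0$,
$$\frac{N_i}{a^3}=\Big(\frac{\sigma_ib}a+\ell z\Big)\Big(\frac1{a^2}+\frac{c_iz}a\Big)\to0,\qquad \frac{D_i-N_i}{a^3}\to2z^2(z+1).$$
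Hence $a^{-3n}\chi(az)\to2^nz^{2n}(z+1)^n$, which has $n$ roots at $-1$.

By (F1), for small $\tau$ the polynomial $\chi$ has groups of $n-1$, $n$ and $n$ roots in the open left half-plane. Their moduli are of exact order $b$, $1/a$ and $a$, so the groups are disjoint. They account for all $3n-1$ roots of $\chi(s)/s$, and Proposition 4.1 applies. ∎

## 5. Stable equilibria away from the leftmost branch

### 5.1 Constructing admissible templates

Remark 4.3 suggests starting with an agent that has $x_i<0$. We call a template a *seed* if its polynomial is Hurwitz, one entry is $(+1,-2)$, and every other entry satisfies $x_i\ne0$ and $2+\sigma_ix_i>0$. The next proposition shows that a seed can support arbitrarily many additional reversed agents.

**Proposition 5.1.** *Consider a seed with $k_0$ reversed entries and sign sum $\Delta$. Let $r\ge2$ be an integer with $(-1)^{k_0+r}\Delta>0$. Then there are $\delta,\varepsilon,\eta\in(0,1)$ for which the following changes produce an admissible template:*

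- *replace $(+1,-2)$ by $(+1,-2+\eta)$;*
- *append two copies of $(+1,0)$, $r-2$ copies of $(+1,\delta)$, and $r$ copies of $(-1,2-\varepsilon)$.*

*Proof.* Conditions (T2) and (T3) hold for all $\delta,\varepsilon,\eta\in(0,1)$, so only (T1) needs proof. Let $A(y)=\prod(y+x_i+2\sigma_i)$ and $B(y)=\prod(y+x_i)$, with both products taken over the other entries of the seed. The seed polynomial is
$$S_0(y)=yA(y)-(y-2)B(y).$$
Since $x_i+2\sigma_i=\sigma_i(2+\sigma_ix_i)$, the number $A(0)$ has sign $(-1)^{k_0}$. The new polynomial is
$$\begin{aligned}S(y)={}&(y+\eta)A(y)\,(y+2)^2(y+2+\delta)^{r-2}(y-\varepsilon)^r\\&-(y-2+\eta)B(y)\,y^2(y+\delta)^{r-2}(y+2-\varepsilon)^r .\end{aligned}$$
Its degree and its leading coefficient $2\Delta$ do not depend on $\delta,\varepsilon,\eta$. We choose these three numbers in turn.

First take $\varepsilon=\eta=0$. Then $S=y^2T_\delta$, where
$$T_\delta(y)=y^{r-1}A(y)(y+2)^2(y+2+\delta)^{r-2}-(y-2)B(y)(y+\delta)^{r-2}(y+2)^r .$$
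As $\delta\to0$,
$$T_\delta(y)\to y^{r-2}(y+2)^rS_0(y),\qquad \delta^{2-r}T_\delta(\delta z)\to2^rS_0(0)(z+1)^{r-2}.$$
By the first limit, all but $r-2$ roots of $T_\delta$ converge to points of the open left half-plane. Since $S_0(0)\neq0$, the second limit shows that the remaining $r-2$ roots are $-\delta(1+o(1))$. Fix $\delta\in(0,1)$ so that $T_\delta$ is Hurwitz.

Next keep $\eta=0$ and let $\varepsilon>0$. The polynomial $S/y$ tends to $yT_\delta$ as $\varepsilon\to0$. Its constant term is
$$C=4(2+\delta)^{r-2}A(0)(-\varepsilon)^r ,$$
which has the sign of $\Delta$ by the hypothesis on $r$. By (F2), we can fix $\varepsilon\in(0,1)$ so that $S/y$ is Hurwitz.

Finally let $\eta>0$. Then $S(0)=\eta C$ has the sign of $\Delta$, and (F2) shows that $S$ is Hurwitz for small $\eta$. ∎

### 5.2 A reversed minority

The single entry $(+1,-2)$ is a seed, with $S_0=2$, $k_0=0$ and $\Delta=1$. For any even $k\ge2$, Proposition 5.1 with $r=k$ gives an admissible template with $2k+1$ entries, of which $k$ are reversed. For $k=0$, two copies of $(+1,0)$ form an admissible template, with $S=4y+4$.

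We can lengthen any admissible template that has $n$ entries and $\Delta>0$. Appending $(+1,\Gamma)$ with $\Gamma>0$ preserves (T2) and (T3), and changes $S$ into
$$\tilde S(y)=(y+\Gamma)S(y)+2\prod_{i=1}^n(y+x_i+2\sigma_i),$$
which has degree $n$. As $\Gamma\to\infty$,
$$\Gamma^{-1}\tilde S(y)\to S(y),\qquad \Gamma^{-n}\tilde S(\Gamma z)\to2z^{n-1}\big((\Delta+1)z+\Delta\big).$$
Thus $n-1$ roots tend to the roots of $S$, and the last is asymptotic to $-\Gamma\Delta/(\Delta+1)$. For large $\Gamma$ the longer template is admissible. Repeating this step gives an admissible template for every $n\ge2$ and every even $k<n/2$.

### 5.3 A reversed majority

Condition (9) also permits an odd majority of reversed agents. To realize one, we need a seed with $\Delta<0$. For $0<d<1/2$ and $L>0$, put
$$f(y)=(y-2)(y-d)(y-2d),\qquad \psi(y)=15y^2-18y+12,\qquad q=f+\frac{\psi}{L}.$$
For fixed $d$ and large $L$, the monic cubic $q$ has three positive roots $\xi_1,\xi_2,\xi_3$, close to those of $f$. None equals $2$, because $q(2)=36/L$. Consider the seven entries
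$$(+1,-2),\quad(+1,-d),\quad(+1,-2d),\quad(-1,-L),\quad(-1,2-\xi_i)\ \ (i=1,2,3).$$
Here $k_0=4$ and $\Delta=-1$, and every entry after the first satisfies $x\neq0$ and $2+\sigma x>0$. The polynomial (10) is the sextic
$$S_0(y)=f(y+2)\,q(y)\,(y-L-2)-f(y)\,q(y+2)\,(y-L).$$
As $L\to\infty$, it converges to $-H_d$, where
$$H_d(y)=2f(y)f(y+2)+f(y+2)\psi(y)-f(y)\psi(y+2).$$
Direct expansion at $d=0$ gives
$$H_0(y)=2y\,\big(y^5+2y^4+11y^3+16y^2+24y+24\big).$$
The Routh array of the quintic has first column $1,2,3,8,3,24$, so the quintic is Hurwitz. Moreover,
$$H_d(0)=-f(0)\psi(2)=144d^2>0 .$$
By (F2), $H_d$ is Hurwitz for small $d>0$. Fix such a $d$. By (F1), $S_0$ is Hurwitz for large $L$, and the seven entries form a seed.

Proposition 5.1 now applies with any odd $r\ge3$. It gives an admissible template with $k=4+r$ reversed entries among $7+2r=2k-1$.

The results of this section are collected in the following theorem.

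**Theorem 5.2.** *Consider $n\ge2$ agents under the law (2), with the parameters $\lambda,\mu,\alpha_0,\alpha_1,\dots,\alpha_n$ free to be chosen.*

*(a) Suppose that $k$ is even and $k<n/2$, or that $k\ge7$ is odd and $n=2k-1$. For any set of $k$ agents, there is a nonempty open set of parameters admitting a stable equilibrium at which exactly those agents are reversed.*

*(b) For odd $n$, a branch carries a stable equilibrium for some parameters if and only if its smaller class has even size $m$.*

*(c) For even $n$, every branch with $m$ even and $m<n/2$ carries a stable equilibrium for some parameters. No branch with $m=n/2$ does.*

*Proof.* Admissibility does not depend on the order of the entries. Sections 5.2–5.3 and Proposition 4.4 therefore give the equilibrium in (a). Its Jacobian is Hurwitz and $|\alpha^*|<\pi/2$. By the implicit function theorem it persists, with its stability and its signs, under small changes of the parameters.

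Taking $k=m$ in (a) proves the existence statements in (b) and (c). Conversely, (9) shows that at a stable equilibrium either $k=m<n/2$ is even, or $k=n-m>n/2$ is odd. Both cases exclude $m=n/2$. When $n$ is odd, both force $m$ to be even. ∎

Table 1 displays the outcome for each type of branch.

| | $m$ even, $m<n/2$ | $m$ odd, $m<n/2$ | $m=n/2$ |
|---|---|---|---|
| $n$ odd | yes | no | does not occur |
| $n$ even | yes | not settled here | no |

*Table 1. Whether a branch whose smaller class has size $m$ carries a locally exponentially stable equilibrium for some parameters.*

## 6. Coexistence of stable formations

In Theorem 5.2 the parameters may depend on the branch. We now use the free constant $g$ in (11) to serve many branches with the same parameters.

The template of Section 5.2, for even $k\ge2$, contains $k-2$ entries $(+1,\delta)$ and $k$ entries $(-1,2-\varepsilon)$. By (12), the corresponding CB angles are
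$$\frac\pi2+\beta\Big(\frac g\delta-1\Big)\qquad\text{and}\qquad\frac\pi2+\beta\Big(\frac g{2-\varepsilon}+1\Big).$$
They coincide when
$$g=2\Big(\frac1\delta-\frac1{2-\varepsilon}\Big)^{-1}, \tag{13}$$
and this number is positive because $\delta<1<2-\varepsilon$. With this choice, all $2k-2$ agents run the same feedback law, and any $k$ of them can be the reversed ones.

**Theorem 6.1.** *Consider $n\ge5$ agents under the law (2).*

*(a) Let $k=2\lfloor(n-1)/4\rfloor$. For a nonempty open set of parameters there are at least*
$$\binom{2k-2}{k}\ \ge\ \frac{2^{n-8}}{\sqrt n}$$
*distinct stable equilibria, all with the same radius and direction of circling. This set contains parameters for which all but at most six of the angles $\alpha_1,\dots,\alpha_n$ are equal.*

*(b) For every choice of parameters there are at most $2^n\sqrt n$ stable equilibria.*

*(c) If $\frac1\pi\sum_{i=1}^n\alpha_i$ is irrational, at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ stable equilibria share a given radius and direction.*

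*Proof.* (a) The number $k$ is even, $k\ge2$, and $2k+1\le n\le2k+4$. Take the admissible template of Section 5.2, choose $g$ by (13), and apply Proposition 4.4. At most $n-(2k-2)\le6$ agents lie outside the group that shares one CB angle.

Permute the pairs $(\sigma_i,\kappa_i)$ within this group. The parameters stay the same, and (3)–(5) remain true. Each permutation therefore gives an equilibrium of the same system with $\omega=\rho=1$, and it is stable by Proposition 4.1. Different sets of reversed agents give different equilibria, so we obtain $\binom{2k-2}k$ of them. The standard bound $\binom{2v}{v}\ge4^v/(2\sqrt v)$ for $v\ge1$ yields
$$\binom{2k-2}k=\frac{k-1}k\binom{2k-2}{k-1}\ge\frac{4^{k-1}}{4\sqrt{k-1}}\ge\frac{2^{n-8}}{\sqrt n}.$$

These finitely many equilibria persist, with their stability and signs, under small changes of the parameters. They share $\Delta$, and by continuity they continue to share the multiple of $\pi$ in (6). They thus keep a common $\alpha^*$ and, by (4), a common radius.

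(b) Fix the signs $\sigma\in\{\pm1\}^n$. By Proposition 4.1, a stable equilibrium has $\Delta\neq0$ and $|\alpha^*|<\pi/2$. Equation (6) has at most $|\Delta|$ solutions $\alpha^*$ in this interval. Each solution determines the $\kappa_i$ by (5), then $\omega$ by (3), and then $\rho$ by (4). By the Cauchy–Schwarz inequality, the number of stable equilibria is at most
$$\sum_{\sigma}\Big|\sum_i\sigma_i\Big|\le\Big(2^n\sum_\sigma\Big(\sum_i\sigma_i\Big)^2\Big)^{1/2}=2^n\sqrt n .$$

(c) By (4), the radius and direction determine $\alpha^*$. If (6) held with this $\alpha^*$ for two values of $\Delta$, then $\alpha^*$ would be a rational multiple of $\pi$, and so would $\sum\alpha_i$. Hence all the equilibria in question have the same number of reversed agents. Each is determined by its set of reversed agents, which gives the bound. ∎

**Remark 6.2.** The open set in (a) contains parameters that satisfy the hypothesis of (c). Among such parameters, the largest number of stable formations on one oriented circle therefore has exact order $2^n/\sqrt n$.

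## 7. An example

### 7.1 Five agents, two of them reversed

Consider the template
$$\big(-1,\tfrac32\big),\quad\big(-1,\tfrac32\big),\quad\big(+1,-\tfrac{19}{10}\big),\quad(+1,0),\quad(+1,0).$$
It satisfies (T2) and (T3), and
$$S(y)=2y^4+4y^3+\tfrac{13}{10}y^2+\tfrac7{10}y+\tfrac1{10}.$$
The Routh array has first column $2,\,4,\,\frac{19}{20},\,\frac{53}{190},\,\frac1{10}$, so the template is admissible. With $g=1$ in (11), the CB angles in (12) are
$$\alpha_1=\alpha_2=\frac\pi2+\frac{5\beta}3,\qquad \alpha_3=\frac{3\pi}2-\frac{29\beta}{19},\qquad \alpha_4=\alpha_5=\pi-\frac{80\beta}{57}.$$
Agents 1–4 travel close together, agent 3 has its target just behind it, and agent 5 is nearly opposite them on the circle. By Remark 4.3, agents 1 and 2 would each be unstable behind a target held on its nominal orbit. The five-agent formation is nevertheless stable for all small $\tau$.

### 7.2 Discussion

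The existence results are asymptotic, and we give no explicit threshold for $\tau$. For a fixed template and fixed $g$, the construction has $1-\lambda=\tau^3$, while its smallest gaps and slowest decay rates are of order $\tau^4$. We make no claim about the size of the basins of attraction, or about moderate parameters such as those used with the robots in [1]. The parity condition (9) and the upper bound in Theorem 6.1(b), on the other hand, hold for all parameters.

## 8. Conclusion and Future Work

We have shown that the binary tree of beacon-referenced cyclic pursuit contains stable equilibria on many branches besides the leftmost one. For odd $n$, a parity condition identifies exactly which branches can be locally exponentially stable. For $n\ge5$, the maximum number of coexisting stable formations is determined up to a factor of order $n$.

The main case left open is an odd number $k\ge(n+2)/2$ of reversed agents, which would settle the remaining entry of Table 1. It would also be interesting to know whether exponentially many stable formations can occur when $\lambda$ is held fixed, or when all the agents are identical.
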